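\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ML}{\widehat\rho_n^{\,\mathrm{ML}}[\varphi]}
\newcommand{\VP}{\widehat\rho_n^{\,\mathrm{VP}}[\varphi]}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{On the error bound for multilevel Stein variational gradient descent:
a counterexample and a short corrected proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the error bound of Weissmann and Zech for multilevel Stein
variational gradient descent (SVGD). The bound is false under its stated
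hypotheses: in a one-dimensional example, the ensemble sizes recommended for
accuracy $\varepsilon$ give an error of order at least
$\sqrt\varepsilon/|\log\varepsilon|$. Assuming one more derivative of the
data, we prove a stronger bound for the same estimator. The proof is short,
because a particle system together with its rescaled discretization error is
again a particle system, to which the classical single-level estimate applies.
We also show that the bound holds under exactly the original hypotheses, with
the same number of likelihood evaluations, if the estimator is modified to use
fresh samples at each step.
\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{LW} moves an ensemble of
particles towards a target density $\pi$, evaluating $\nabla\log\pi$ at every
particle in every step. In a Bayesian inverse problem, each evaluation may
require the solution of a partial differential equation. One then works with
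approximations $\pi_\ell$ whose error is of order $h_\ell:=2^{-\beta\ell}$ and
whose cost grows with the level $\ell$.

Following the multilevel Monte Carlo idea \cite{Giles,Heinrich}, Weissmann and
Zech \cite{WZ} combine ensembles of sizes $N_0,\dots,N_L$ into an estimator
$\ML$. It approximates the expectation $\rho_n[\varphi]$ of a Lipschitz
function $\varphi$ under the mean-field (MF) limit of SVGD after $n$ steps.
Their main result \cite[Theorem~4.1]{WZ} is the bound
\begin{equation}\label{eq:claim}
 \|\ML-\rho_n[\varphi]\|_{L^2}\lesssim
 (L+1)\Big(\frac1{\sqrt{N_0}}+\sum_{\ell=1}^L\frac{h_\ell}{\sqrt{N_\ell}}\Big)+h_L .
\end{equation}
The argument given for it compares five coupled dynamics through two nested
inductions over the levels.

\emph{This theorem is false as stated, so it has no proof at full strength.}
The term $h_\ell/\sqrt{N_\ell}$ has to control a mixed second difference, in
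the level and in the sample, and Lipschitz hypotheses do not control second
differences. We give counterexamples and then show, with short proofs, that any
two of the three ingredients of the theorem (estimator, hypotheses, bound) can
be kept if the third is changed.

Several of our tools come from earlier work. The single-level estimate is the
coupling argument of Sznitman \cite{Sznitman}, used for SVGD by Korba et al.\
\cite{Korba}. The stability estimate is a pointwise form of
\cite[Proposition~4.3]{WZ}. We prove both below. The role of mixed regularity
is familiar from multi-index Monte Carlo \cite{HNT}, which is applied to
particle systems under assumed rates in \cite{HT}. We obtain the mixed rate by
adjoining a difference quotient to the state. This is a finite-difference
version of adjoining a tangent process; see \cite{Zhao} for propagation of chaos
for such derivatives.

Our modified estimator combines the virtual particles of Das and Nagaraj
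\cite{DN} with a multilevel estimate of the interaction, as in
\cite{BIS,BS,HLT,Ricketson,STT}. The multilevel SVGD method of \cite{AVP}, which
raises the level over time, is a different algorithm and is not affected by our
examples.

\paragraph{Contributions:}
\begin{itemize}
\item For the estimator of \cite{WZ} and data with one more derivative, we prove
\eqref{eq:claim} without the factor $L+1$. The proof needs no induction over
levels and no Wasserstein estimates. Under the original hypotheses it gives
$\min\{h_\ell,N_\ell^{-1/2}\}$ in place of $h_\ell N_\ell^{-1/2}$
(Theorem~\ref{thm:main}).
\item For the modified estimator, we prove \eqref{eq:claim} under the original
hypotheses, again without the factor $L+1$ (Theorem~\ref{thm:vp}).
\item We disprove \cite[Theorems~4.1 and~5.2]{WZ}, and show that our additional
conditions on $\varphi$ and on $\pi_\ell$ cannot be dropped
(Theorem~\ref{thm:counter}).
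\end{itemize}

\subsection{Preliminaries and notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm,
$\|f\|_\infty$ for the supremum of $\|f\|$, and $\Lip(f)$ for the Lipschitz
constant. For a random vector $Y$, let $\|Y\|_{L^2}=\E[\|Y\|^2]^{1/2}$. The
probability measures with finite second moment form the set $\cP_2(\R^d)$, and
$\Var(\mu)=\E\|\xi-\E\xi\|^2$ for $\xi\sim\mu$.

We fix an initial law $\rho_0\in\cP_2(\R^d)$, a step size $\gamma>0$, a horizon
$T>0$ and an integer $0\le n\le T/\gamma$. In upper bounds, the constant hidden
in $\lesssim$ depends only on $T$, $\Var(\rho_0)$ and the constants in the
assumptions in force. In particular, it does not depend on $\ell$, $L$ or the
ensemble sizes.

\section{Stein variational gradient descent}\label{sec:svgd}

Let $a:\R^D\times\R^D\to\R^D$ be bounded and Lipschitz, and let
$\mu\in\cP_2(\R^D)$. Define maps $\Phi_m=\Phi_m^{a,\mu}$ by
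\begin{equation}\label{eq:flow}
 \Phi_0(x)=x,\qquad
 \Phi_{m+1}(x)=\Phi_m(x)+\gamma\int a\big(\Phi_m(x),\Phi_m(y)\big)\,\mu(\dd y).
\end{equation}
For a Lipschitz function $\psi:\R^D\to\R$, put
\[
 F_{a,\psi}(\mu):=\int\psi\big(\Phi_n^{a,\mu}(x)\big)\,\mu(\dd x).
\]
SVGD with potential $V=-\log\pi$ and a stationary positive definite kernel $k$
corresponds to $D=d$ and the interaction
\[
 b(x,y):=-k(y,x)\nabla V(y)+\nabla_1k(y,x),
\]
see \cite[(3), (4)]{WZ}. The recursion \eqref{eq:flow} covers both dynamics of
interest.
\begin{enumerate}
\item \textbf{Interacting particles:} If $\widehat\mu$ is the empirical measure
of $\xi^1,\dots,\xi^N$, then the points $\Phi_m^{b,\widehat\mu}(\xi^i)$ are the
SVGD particles started at the $\xi^i$. Their average of $\varphi$ after $n$
steps is $F_{b,\varphi}(\widehat\mu)$.
\item \textbf{Mean field:} The MF law $\rho_n$ is the image of $\rho_0$ under
$\Phi_n^{b,\rho_0}$, so $\rho_n[\varphi]=F_{b,\varphi}(\rho_0)$.
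\end{enumerate}
The following hypotheses are \cite[Assumptions~2.1 and~3.1]{WZ}.

\begin{assumption}\label{ass:A}\leavevmode
\begin{itemize}
\item[A1] $\nabla V$ and $\nabla^2V$ are bounded.
\item[A2] $k$ is continuously differentiable, $k$ and $\nabla k$ are Lipschitz,
and $k(x,\cdot)$ and $\nabla_1k(x,\cdot)$ are bounded in the reproducing kernel
Hilbert space norm, uniformly in $x$.
\item[A3] $\varphi:\R^d\to\R$ is Lipschitz.
\end{itemize}
\end{assumption}

We use the discrete Gronwall inequality in the following form. For
$\Lambda,\delta\ge0$,
\begin{equation}\label{eq:gronwall}
 c_0=0,\quad c_{m+1}\le(1+2\gamma\Lambda)c_m+2\gamma\Lambda\delta\ \ (m<n)
 \qquad\Longrightarrow\qquad c_m\le e^{2\Lambda T}\delta\ \ (m\le n).
\end{equation}
Indeed, $c_{m+1}+\delta\le(1+2\gamma\Lambda)(c_m+\delta)$. It yields the
classical single-level estimate, which we need for general $a$ and $D$.

\begin{proposition}\label{prop:mf}
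Suppose that $\|a\|_\infty,\Lip(a),\Lip(\psi)\le\Lambda$. If $\widehat\mu$ is
the empirical measure of $N$ independent samples from $\mu\in\cP_2(\R^D)$, then
\[
 \|F_{a,\psi}(\widehat\mu)-F_{a,\psi}(\mu)\|_{L^2}
 \le\frac{\Lambda\big(e^{2\Lambda T}+\Lambda T+\sqrt{\Var(\mu)}\big)}{\sqrt N}.
\]
\end{proposition}

\section{Multilevel Stein variational gradient descent}\label{sec:ml}

\subsection{Multilevel approximation}

Let $V_\ell=-\log\pi_\ell$ for $\ell\ge0$, and let $b_\ell$ be defined like $b$
with $V_\ell$ in place of $V$. The next hypothesis is
\cite[Assumption~3.3]{WZ}.

\begin{assumption}\label{ass:B}\leavevmode
\begin{itemize}
\item[B1] $\nabla V_\ell$ and $\nabla^2V_\ell$ are bounded, uniformly in $\ell$.
\item[B2] $\|\nabla V_\ell-\nabla V\|_\infty\le C_{\rm app}h_\ell$ for all
$\ell$, where $h_\ell=2^{-\beta\ell}$ and $\beta>0$.
\end{itemize}
\end{assumption}

By A2 and the reproducing property, $k$ and $\nabla_1k$ are bounded. Products of
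bounded Lipschitz functions are bounded and Lipschitz, and
$(b_\ell-b)(x,y)=k(y,x)(\nabla V-\nabla V_\ell)(y)$. Hence
Assumptions~\ref{ass:A} and~\ref{ass:B} give a constant $K$ such that, for all
$\ell$,
\begin{equation}\label{eq:K}
 \|b\|_\infty,\ \|b_\ell\|_\infty,\ \Lip(b),\ \Lip(b_\ell),\ \Lip(\varphi)\le K,
 \qquad \|b_\ell-b\|_\infty\le Kh_\ell .
\end{equation}

Abbreviate $F:=F_{b,\varphi}$ and $F_\ell:=F_{b_\ell,\varphi}$. Let
$\widehat\mu_\ell$ be the empirical measure of $N_\ell$ independent samples from
$\rho_0$. The estimator \cite[(19)]{WZ} runs SVGD on levels $\ell$ and $\ell-1$
from the same initial ensemble $\widehat\mu_\ell$. In our notation it is
\begin{equation}\label{eq:ML}
 \ML=F_0(\widehat\mu_0)+\sum_{\ell=1}^L(F_\ell-F_{\ell-1})(\widehat\mu_\ell).
\end{equation}
Independence between different $\widehat\mu_\ell$ will not be used.

\subsection{A variant with virtual particles}

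Alternatively, one can apply the telescoping sum to the drift and draw new
samples at each step. Let all $\xi_m^{\ell,j}\sim\rho_0$ be independent, and set
$b_{-1}:=0$. Define random maps by $\Psi_0(x)=x$ and
\[
 \Psi_{m+1}=\Psi_m+\gamma\,v_m\circ\Psi_m,\qquad
 v_m(x):=\sum_{\ell=0}^L\frac1{N_\ell}\sum_{j=1}^{N_\ell}
 (b_\ell-b_{\ell-1})\big(x,\Psi_m(\xi_m^{\ell,j})\big).
\]
The virtual particle (VP) estimator is
\begin{equation}\label{eq:VP}
 \VP:=\frac1{N_0}\sum_{j=1}^{N_0}\varphi\big(\Psi_n(\xi_n^{0,j})\big).
\end{equation}
Once the points $\Psi_m(\xi_m^{\ell,j})$ and the gradients of the potentials at
these points are stored, evaluating $v_m$ involves only the kernel. Thus
\eqref{eq:ML} and \eqref{eq:VP} evaluate each $\nabla V_\ell$ equally often, and
they have the same cost in the model of \cite[Assumption~3.6]{WZ}. That model
ignores kernel evaluations, of which \eqref{eq:VP} needs more:
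$O(n^2(\sum_\ell N_\ell)^2)$ instead of $O(n\sum_\ell N_\ell^2)$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Main result}\label{ssec:main}

The following hypothesis is not made in \cite{WZ}. Its condition on $k$ holds
for Gaussian kernels.

\begin{assumption}\label{ass:C}\leavevmode
\begin{itemize}
\item[C1] $\nabla\varphi$ exists and is Lipschitz.
\item[C2] $\|\nabla^2V_\ell-\nabla^2V\|_\infty\le C'_{\rm app}h_\ell$ for all
$\ell$.
\item[C3] $\nabla^2V$ and $\nabla^2k$ exist and are Lipschitz.
\end{itemize}
\end{assumption}

Under all three assumptions, the product rule allows us to enlarge $K$ so that
also
\begin{equation}\label{eq:K2}
 \Lip(\nabla b),\ \Lip(\nabla\varphi)\le K,\qquad \Lip(b_\ell-b)\le Kh_\ell .
\end{equation}

\begin{theorem}[Error bound]\label{thm:main}
Assumptions~\ref{ass:A} and~\ref{ass:B} imply
\begin{equation}\label{eq:min}
 \|\ML-\rho_n[\varphi]\|_{L^2}\lesssim
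 \frac1{\sqrt{N_0}}+\sum_{\ell=1}^L\min\Big\{h_\ell,\frac1{\sqrt{N_\ell}}\Big\}+h_L .
\end{equation}
If Assumption~\ref{ass:C} holds as well, then
\begin{equation}\label{eq:product}
 \|\ML-\rho_n[\varphi]\|_{L^2}\lesssim
 \frac1{\sqrt{N_0}}+\sum_{\ell=1}^L\frac{h_\ell}{\sqrt{N_\ell}}+h_L ,
\end{equation}
and in particular \eqref{eq:claim} holds.
\end{theorem}

The estimator \eqref{eq:VP} needs no additional hypothesis.

\begin{theorem}[Error bound with virtual particles]\label{thm:vp}
Assumptions~\ref{ass:A} and~\ref{ass:B} imply
\[
 \|\VP-\rho_n[\varphi]\|_{L^2}\lesssim
 \Big(\sum_{\ell=0}^L\frac{h_\ell^2}{N_\ell}\Big)^{1/2}+h_L .
\]
In particular, \eqref{eq:product} and \eqref{eq:claim} hold with $\VP$ in place
of $\ML$.
\end{theorem}

Theorem~\ref{thm:main} follows from the triangle inequality,
Proposition~\ref{prop:mf} and the next two results.

\subsection{Stability of the flow}\label{ssec:stab}

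Stability with respect to the level holds pointwise and for every initial
measure. It therefore covers particle systems and MF limits at once.

\begin{proposition}\label{prop:stab}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold, and put $r:=e^{2KT}$. For all
$\mu\in\cP_2(\R^d)$, $\ell\ge0$ and $m\le n$,
\[
 \|\Phi_m^{b_\ell,\mu}-\Phi_m^{b,\mu}\|_\infty\le rh_\ell
 \qquad\text{and}\qquad |F_\ell(\mu)-F(\mu)|\le Krh_\ell .
\]
\end{proposition}

\subsection{Variance reduction: the difference quotient as a particle}
\label{ssec:var}

Let $X$ and $X^\ell$ be particles with the same starting point, in ensembles
driven by $b$ and $b_\ell$. The pairs $(X,(X^\ell-X)/h_\ell)$ form a system of
type \eqref{eq:flow} in $\R^{2d}$. Their second component is bounded by
Proposition~\ref{prop:stab}, and then \eqref{eq:K2} makes their interaction
Lipschitz uniformly in $\ell$. Applying Proposition~\ref{prop:mf} to this system
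gives the product rate.

\begin{lemma}\label{lem:mixed}
Let Assumptions~\ref{ass:A}, \ref{ass:B} and~\ref{ass:C} hold. If $\widehat\mu$
is the empirical measure of $N$ independent samples from $\rho_0$, then for all
$\ell\ge0$,
\[
 \|(F_\ell-F)(\widehat\mu)-(F_\ell-F)(\rho_0)\|_{L^2}\lesssim\frac{h_\ell}{\sqrt N}.
\]
\end{lemma}

\section{Complexity analysis}\label{sec:cost}

As in \cite{WZ}, assume that one evaluation of $\nabla V_\ell$ costs
$2^{q\ell}$, where $q\ge0$. Both estimators then cost at most
$2n\sum_{\ell=0}^LN_\ell2^{q\ell}$. We allocate samples as in \cite{HLT}.

\begin{theorem}[Multilevel complexity]\label{thm:cost}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold. For $0<\varepsilon<1/2$, put
\[
 L=\Big\lceil\frac{\log_2(2/\varepsilon)}\beta\Big\rceil,\qquad
 t_\ell=2^{(q-2\beta)\ell/3},\qquad S=\sum_{\ell=0}^Lt_\ell,\qquad
 N_\ell=\Big\lceil\Big(\frac{Sh_\ell}{\varepsilon t_\ell}\Big)^2\Big\rceil .
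\]
Then $\VP$ has $L^2$ error $\lesssim\varepsilon$, and so does $\ML$ if
Assumption~\ref{ass:C} holds. For either estimator,
\[
 \mathrm{cost}\lesssim n\cdot
 \begin{cases}
  \varepsilon^{-q/\beta},&q>2\beta,\\
  |\log\varepsilon|^3\varepsilon^{-2},&q=2\beta,\\
  \varepsilon^{-2},&q<2\beta.
 \end{cases}
\]
\end{theorem}

These are the powers of $\varepsilon$ stated in \cite[Theorem~5.2]{WZ}, with
fewer logarithmic factors.

\section{Counterexamples}\label{sec:counter}

Fix any $\beta>0$, $0<\gamma\le1$ and $T\ge2\gamma$. Take $d=1$ and
\begin{equation}\label{eq:data}
 k(x,y)=e^{-(x-y)^2/2},\qquad \pi(x)\propto\frac1{\cosh x},\qquad
 \rho_0=\tfrac12(\delta_0+\delta_1).
\end{equation}
These data satisfy A1, A2 and C3. The initial law is admissible, since
\cite[(2)]{WZ} requires only $\rho_0\in\cP_2(\R^d)$. Constants in lower bounds
are positive and may depend on the fixed parameters of the example.

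\begin{theorem}\label{thm:counter}
For the data \eqref{eq:data}, the following hold.
\begin{enumerate}
\item[(i)] There are $\varphi$ and $(\pi_\ell)_{\ell\ge0}$ satisfying
Assumptions~\ref{ass:A} and~\ref{ass:B} and condition C2, and an integer $N_*$,
such that for $n=1$ and $1\le\ell\le L$,
\begin{equation}\label{eq:lower}
 N_*\le N_\ell\le h_{\ell-1}^{-2}
 \qquad\Longrightarrow\qquad \|\ML-\rho_n[\varphi]\|_{L^2}\gtrsim h_\ell .
\end{equation}
In particular, take the parameters of \cite[Theorem~5.2]{WZ}:
$L=\lceil\beta^{-1}\log_2(2/\varepsilon)\rceil$ and
$N_\ell=\lceil c(L+1)^4h_\ell^2\varepsilon^{-2}\rceil$, with any fixed $c>0$. As
$\varepsilon\to0$, the right-hand side of \eqref{eq:claim} is $O(\varepsilon)$,
while the left-hand side is $\gtrsim\sqrt\varepsilon/|\log\varepsilon|$.
\item[(ii)] For $\varphi(x)=x$ and $n=2$, there are $(\pi_\ell)_{\ell\ge0}$
satisfying Assumption~\ref{ass:B} for which \eqref{eq:claim} fails.
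\end{enumerate}
\end{theorem}

Thus neither C1 nor C2 can be omitted from Assumption~\ref{ass:C}. Moreover, in
the range \eqref{eq:lower}, the $\ell$-th summand in \eqref{eq:min} has the
correct order.

\begin{remark}
The error in \cite{WZ} lies in Lemma~4.4, which bounds the $L^2$ distance
between a level-$\ell$ particle and its MF copy by a multiple of
$\sum_{m=0}^\ell h_mN_m^{-1/2}$. This distance does not depend on
$N_0,\dots,N_{\ell-1}$, so the lemma would make it $O(h_\ell N_\ell^{-1/2})$. In
example (i) it is of order $N_\ell^{-1/2}$ uniformly in $\ell$, by
\eqref{eq:atom} below. The invalid step is the ``nested'' inequality in the
proof of that lemma, which bounds the error of an ensemble of size $N_\ell$ by
errors of ensembles of size $N_{\ell-1}$.
\end{remark}

\section{Conclusions}

The bound \eqref{eq:claim} fails under the hypotheses of \cite{WZ}. With one
more derivative it reduces to the single-level estimate in twice the dimension.
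With fresh samples it holds under the original hypotheses. We do not claim that
C3 is necessary. Our examples use a two-point initial law, and we leave open
whether a smooth initial density can replace C1 and C2 for the estimator
\eqref{eq:ML}.

\appendix

\section{Proofs of Section~\ref{sec:svgd}}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
Let $\xi^1,\dots,\xi^N$ be the samples, and put
$X_m^j=\Phi_m^{a,\widehat\mu}(\xi^j)$ and $Z_m^j=\Phi_m^{a,\mu}(\xi^j)$. By
symmetry, $c_m:=\|X_m^j-Z_m^j\|_{L^2}$ does not depend on $j$. With
$\eta_j:=a(Z_m^1,Z_m^j)-\int a(Z_m^1,\Phi_m^{a,\mu}(y))\,\mu(\dd y)$, we have
\[
 X_{m+1}^1-Z_{m+1}^1=X_m^1-Z_m^1
 +\frac\gamma N\sum_{j=1}^N\big(a(X_m^1,X_m^j)-a(Z_m^1,Z_m^j)\big)
 +\frac\gamma N\sum_{j=1}^N\eta_j .
\]
Given $\xi^1$, the vector $\eta_1$ is constant and $\eta_2,\dots,\eta_N$ are
independent and centered. So the $\eta_j$ are orthogonal in $L^2$. Since
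$\|\eta_j\|\le2\Lambda$, it follows that
$c_{m+1}\le(1+2\gamma\Lambda)c_m+2\gamma\Lambda/\sqrt N$. By
\eqref{eq:gronwall},
\[
 \Big\|F_{a,\psi}(\widehat\mu)-\frac1N\sum_{j=1}^N\psi(Z_n^j)\Big\|_{L^2}
 \le\Lambda c_n\le\frac{\Lambda e^{2\Lambda T}}{\sqrt N}.
\]
The $\psi(Z_n^j)$ are i.i.d.\ with mean $F_{a,\psi}(\mu)$, and
$\|Z_n^1-\xi^1\|\le\Lambda T$. Therefore
\begin{equation}\label{eq:mc}
 \Big\|\frac1N\sum_{j=1}^N\psi(Z_n^j)-F_{a,\psi}(\mu)\Big\|_{L^2}
 \le\frac{\|\psi(Z_n^1)-\psi(\E\xi^1)\|_{L^2}}{\sqrt N}
 \le\frac{\Lambda\big(\Lambda T+\sqrt{\Var(\mu)}\big)}{\sqrt N}.
\end{equation}
Adding the last two bounds proves the claim.
\end{proof}

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proofs of Section~\ref{ssec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $F_{-1}:=0$ and
$E_\ell:=(F_\ell-F_{\ell-1})(\widehat\mu_\ell)-(F_\ell-F_{\ell-1})(\rho_0)$.
Telescoping gives
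\begin{equation}\label{eq:split}
 \ML-\rho_n[\varphi]=\sum_{\ell=0}^LE_\ell+(F_L-F)(\rho_0).
\end{equation}
Proposition~\ref{prop:mf} gives $\|E_\ell\|_{L^2}\lesssim N_\ell^{-1/2}$ for all
$\ell\ge0$, and Proposition~\ref{prop:stab} gives
$|(F_L-F)(\rho_0)|\lesssim h_L$. For $\ell\ge1$, write
$F_\ell-F_{\ell-1}=(F_\ell-F)-(F_{\ell-1}-F)$ and note that
$h_{\ell-1}=2^\beta h_\ell$. Proposition~\ref{prop:stab} then gives
$|E_\ell|\lesssim h_\ell$, which proves \eqref{eq:min}. Under
Assumption~\ref{ass:C}, Lemma~\ref{lem:mixed} on levels $\ell$ and $\ell-1$,
both with $\widehat\mu=\widehat\mu_\ell$, gives
$\|E_\ell\|_{L^2}\lesssim h_\ell N_\ell^{-1/2}$. This proves
\eqref{eq:product}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vp}]
Write $\Phi_m=\Phi_m^{b,\rho_0}$, $\zeta=\xi_n^{0,1}$ and
\[
 c_m=\|\Psi_m(\zeta)-\Phi_m(\zeta)\|_{L^2},\qquad
 \sigma=(1+2^\beta)\Big(\sum_{\ell=0}^L\frac{h_\ell^2}{N_\ell}\Big)^{1/2}.
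\]
By \eqref{eq:K}, $\|b_\ell-b_{\ell-1}\|_\infty\le K(1+2^\beta)h_\ell$ for all
$\ell\ge0$. Fix $m<n$ and condition on $\zeta$ and on the samples of steps
$0,\dots,m-1$, which determine $\Psi_m$. Then $v_m(\Psi_m(\zeta))$ is a sum of
independent terms. Its variance is at most $K^2\sigma^2$, and its mean
telescopes to $\int b_L(\Psi_m(\zeta),\Psi_m(y))\,\rho_0(\dd y)$. This mean
differs from the MF drift $\int b(\Phi_m(\zeta),\Phi_m(y))\,\rho_0(\dd y)$ by at
most
\[
 Kh_L+K\|\Psi_m(\zeta)-\Phi_m(\zeta)\|+K\int\|\Psi_m(y)-\Phi_m(y)\|\,\rho_0(\dd y).
\]
As $\zeta\sim\rho_0$ is independent of $\Psi_m$, Jensen's inequality bounds the
$L^2$ norm of the last integral by $c_m$. Hence
$c_{m+1}\le(1+2\gamma K)c_m+\gamma K(\sigma+h_L)$, and \eqref{eq:gronwall} gives
$c_n\lesssim\sigma+h_L$.

Replacing $\Psi_n$ by $\Phi_n$ in \eqref{eq:VP} changes the estimator by at most
$Kc_n$ in $L^2$. By \eqref{eq:mc}, the resulting average has error
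$\lesssim N_0^{-1/2}\le\sigma$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:stab}}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
Let $c_m=\|\Phi_m^{b_\ell,\mu}-\Phi_m^{b,\mu}\|_\infty$. By \eqref{eq:flow} and
\eqref{eq:K}, $c_{m+1}\le(1+2\gamma K)c_m+\gamma Kh_\ell$, so
\eqref{eq:gronwall} gives $c_m\le rh_\ell$. The second bound follows from
$\Lip(\varphi)\le K$.
\end{proof}

\subsection{Proofs of Section~\ref{ssec:var}}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Write $h=h_\ell\le1$. Let $P$ be the nearest-point projection of $\R^d$ onto the
ball $\{\|u\|\le r\}$; it is $1$-Lipschitz. On $\R^{2d}$ define
\begin{align*}
 a\big((x,u),(y,v)\big)&:=\Big(b(x,y),\ \frac{b_\ell(x+hPu,\,y+hPv)-b(x,y)}h\Big),\\
 \psi(x,u)&:=\frac{\varphi(x+hPu)-\varphi(x)}h .
\end{align*}
We first check that $\|a\|_\infty,\Lip(a),\Lip(\psi)\lesssim1$. For
$f\in\{b,\varphi\}$, let $Q_f(z,w):=(f(z+hw)-f(z))/h$. By \eqref{eq:K} and
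\eqref{eq:K2},
\[
 \|Q_f\|\le K\|w\|,\qquad \|\nabla_zQ_f\|\le K\|w\|,\qquad \|\nabla_wQ_f\|\le K .
\]
So $Q_f$ is bounded and Lipschitz on the convex set $\{(z,w):\|w\|\le2r\}$,
uniformly in $h$. Now $\psi(x,u)=Q_\varphi(x,Pu)$, and the second component of
$a$ equals
\[
 Q_b(z,w)+h^{-1}(b_\ell-b)(z+hw),\qquad z=(x,y),\quad w=(Pu,Pv).
\]
The function $h^{-1}(b_\ell-b)$ is bounded by $K$ and $K$-Lipschitz, so the
claimed bounds follow.

Next, for every $\mu\in\cP_2(\R^d)$, $x\in\R^d$ and $m\le n$,
\[
 \Phi_m^{a,\mu\otimes\delta_0}(x,0)
 =\Big(\Phi_m^{b,\mu}(x),\ \frac{\Phi_m^{b_\ell,\mu}(x)-\Phi_m^{b,\mu}(x)}h\Big).
\]
Indeed, both sides equal $(x,0)$ for $m=0$. By Proposition~\ref{prop:stab}, $P$
fixes the second component on the right, so both sides obey the same recursion
\eqref{eq:flow}. Applying $\psi$ at $m=n$ and integrating gives
\[
 (F_\ell-F)(\mu)=h\,F_{a,\psi}(\mu\otimes\delta_0).
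\]
Finally, $\widehat\mu\otimes\delta_0$ is the empirical measure of $N$
independent samples from $\rho_0\otimes\delta_0$, a law with variance
$\Var(\rho_0)$. The lemma is therefore Proposition~\ref{prop:mf} for $(a,\psi)$,
multiplied by $h$.
\end{proof}

\section{Proofs of Section~\ref{sec:cost}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
We have $h_\ell N_\ell^{-1/2}\le\varepsilon t_\ell/S$ and
$2^{-\beta}\varepsilon/2\le h_L\le\varepsilon/2$. The error bounds thus follow
from Theorems~\ref{thm:main} and~\ref{thm:vp}. Since
$2^{q\ell}=t_\ell^3h_\ell^{-2}$,
\[
 \sum_{\ell=0}^LN_\ell2^{q\ell}
 \le\varepsilon^{-2}S^3+h_L^{-2}\sum_{\ell=0}^Lt_\ell^3
 \lesssim\varepsilon^{-2}S^3 .
\]
In the three cases, $S^3$ is bounded by a multiple of $\varepsilon^{2-q/\beta}$,
$|\log\varepsilon|^3$ and $1$, respectively.
\end{proof}

\section{Proofs of Section~\ref{sec:counter}}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
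For the data \eqref{eq:data}, $b(x,y)=k(x,y)(x-y-\tanh y)$. Put
\[
 \kappa=e^{-1/2}>\tfrac12,\qquad \lambda=\gamma\kappa(1+\tanh1)>\tfrac\gamma2,
 \qquad \mu_p=(1-p)\delta_0+p\delta_1\quad(0\le p\le1).
\]
One step of the exact dynamics moves the two atoms of $\mu_p$ to
\[
 x_p:=\Phi_1^{b,\mu_p}(0)=-\lambda p,\qquad
 y_p:=\Phi_1^{b,\mu_p}(1)=1+\gamma\big((1-p)\kappa-p\tanh1\big)>0 .
\]
We have $\rho_0=\mu_{1/2}$ and $\widehat\mu_\ell=\mu_{p_\ell}$, where
$N_\ell p_\ell$ is binomial with parameters $N_\ell$ and $1/2$. By the central
limit theorem, the probability of
$\{\frac12+N_\ell^{-1/2}\le p_\ell\le\frac34\}$ tends to
$\mathbb P(\mathcal N(0,1)\ge2)>1/50$ as $N_\ell\to\infty$. Hence there is an
absolute constant $N_*$ such that the event
\begin{equation}\label{eq:event}
 G_\ell:=\{\tfrac12+h_{\ell-1}\le p_\ell\le\tfrac34\}
 \quad\text{has }\mathbb P(G_\ell)\ge\tfrac1{50}
 \quad\text{whenever }N_*\le N_\ell\le h_{\ell-1}^{-2}.
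\end{equation}

\emph{Proof of (i).} With $t_+=\max\{t,0\}$, let
\[
 \pi_\ell(x)\propto\frac{e^{h_\ell x/2}}{\cosh x},\qquad
 \varphi(x)=\big(-\tfrac\lambda2-x\big)_+ .
\]
These densities are integrable because $h_\ell\le1$. As $V_\ell'=V'-h_\ell/2$,
conditions B1, B2 and C2 hold, and $\varphi$ is $1$-Lipschitz. Since
$b_\ell=b+h_\ell k/2$, the atom at $1$ moves on level $\ell$ to the right of
$y_p$, where $\varphi$ vanishes. The atom at $0$ moves to
\begin{equation}\label{eq:atom}
 \Phi_1^{b_\ell,\mu_p}(0)=-\lambda p+h_\ell w_p,\qquad
 w_p:=\tfrac\gamma2(1-p+\kappa p)\in[\tfrac\gamma4,\lambda].
\end{equation}
Consequently,
\[
 F_\ell(\mu_p)=(1-p)\big(\lambda(p-\tfrac12)-h_\ell w_p\big)_+,
 \qquad \rho_1[\varphi]=F(\mu_{1/2})=0 .
\]
The first expression is nonnegative and nondecreasing in $\ell$. So every term
of \eqref{eq:ML} is nonnegative, and the error is at least as large as any
single term. On $G_\ell$ we have
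$\lambda(p_\ell-\frac12)\ge h_{\ell-1}w_{p_\ell}$, and therefore
\[
 (F_\ell-F_{\ell-1})(\widehat\mu_\ell)
 =(1-p_\ell)\,w_{p_\ell}\,(h_{\ell-1}-h_\ell)\ge\tfrac\gamma{16}(2^\beta-1)h_\ell .
\]
Together with \eqref{eq:event}, this proves \eqref{eq:lower}.

Now put $A=c(L+1)^4\varepsilon^{-2}$, so that $N_\ell=\lceil Ah_\ell^2\rceil$.
The right-hand side of \eqref{eq:claim} is at most
$(L+1)^2A^{-1/2}+h_L=O(\varepsilon)$. Let $\ell\ge1$ be the smallest index with
$2Ah_{\ell-1}^4\le1$. As $\varepsilon\to0$, we have $A\to\infty$ and
$Ah_{L-1}^4\to0$. For small $\varepsilon$ this gives $2\le\ell\le L$, and by
minimality $h_\ell$ is of order $A^{-1/4}$, that is, of order
$\sqrt\varepsilon/|\log\varepsilon|$. In particular $Ah_\ell^2\to\infty$, so
eventually
\[
 N_*\le N_\ell\le2Ah_\ell^2\le h_{\ell-1}^{-2}.
\]
The lower bound $\sqrt\varepsilon/|\log\varepsilon|$ now follows from
\eqref{eq:lower}.

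\emph{Proof of (ii).} Choose a smooth function $g$ with support in
$(-\lambda/2,\lambda/2)$ and $g(0)=1$. Define $\pi_\ell$ by
\[
 V_\ell'=V'-e_\ell,\qquad
 e_\ell(x):=h_\ell\,g\Big(\frac{x+\lambda/2}{h_\ell}\Big).
\]
Then $V_\ell-V$ is bounded, so $\pi_\ell$ can be normalized.
Assumption~\ref{ass:B} holds because $|e_\ell|\le h_\ell\|g\|_\infty$ and
$|e_\ell'|\le\|g'\|_\infty$. We have $(b_\ell-b)(x,y)=k(x,y)e_\ell(y)$, and
$e_\ell$ vanishes on $[0,\infty)$. Thus the first step moves the atoms to $x_p$
and $y_p$ on every level, and the second step gives
\[
 (F_\ell-F)(\mu_p)=\gamma(1-p)\big(1-p+p\,k(y_p,x_p)\big)\,
 h_\ell\,g\Big(\frac{\lambda(\frac12-p)}{h_\ell}\Big).
\]
For $p=\frac12$ this yields
$(F_{\ell-1}-F_\ell)(\rho_0)\ge\frac\gamma4(2^\beta-1)h_\ell$. For $p=p_\ell$ on
$G_\ell$, the argument of $g$ lies outside its support on both levels $\ell$ and
$\ell-1$, so $(F_\ell-F_{\ell-1})(\widehat\mu_\ell)=0$. Hence the term $E_\ell$
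of \eqref{eq:split} is at least $\frac\gamma4(2^\beta-1)h_\ell$ on $G_\ell$.

For large $\ell$, take $L=2\ell$, $N_\ell=\lfloor h_{\ell-1}^{-2}\rfloor$, and
$N_m=\lceil h_\ell^{-4}\rceil$ for $m\ne\ell$. Then
$\|E_\ell\|_{L^2}\gtrsim h_\ell$ by \eqref{eq:event}. By
Propositions~\ref{prop:mf} and~\ref{prop:stab}, the other terms of
\eqref{eq:split} have total $L^2$ norm $O(\ell h_\ell^2)$. So the error is
$\gtrsim h_\ell$, whereas the right-hand side of \eqref{eq:claim} is
$O(\ell h_\ell^2)$. Letting $\ell\to\infty$ shows that \eqref{eq:claim} fails.
\end{proof}

\end{document}
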